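# Over-the-Air Goodness-of-Fit Testing with Fewer Channel Uses than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study goodness-of-fit testing in a $d$-parameter model when $n$ nodes, each holding one sample, share $s<d$ uses of a Gaussian multiple-access channel with unit noise and average power $P\ge1$. Encoders may be nonlinear, node-dependent and privately randomized. For uniformity testing, we determine the smallest detectable separation up to factors polynomial in $d$ and $\log(nP)$. For fixed $d,s,P$, its square is $n^{-s/\max\{d,2(d-s)\}+o(1)}$, and testing has the same exponent as learning the distribution. For testing a Gaussian mean, our bounds match up to the same factors and one channel use. At fixed power, the resulting exponent has transitions at $s/d=1/3$ and $1/2$. In particular, for fixed $\eta>0$ and $n$ at least polynomial in $d$, using $(1/3-\eta)d$ channel uses improves on a single use by only a constant factor. With shared randomness, $P\le n$, and $n$ at least polynomial in $d$, the squared separation in both problems is of order exactly $d/(n\sqrt s)$.

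**Index Terms**—over-the-air inference, distributed testing, shared randomness

## I. Introduction

A sensor network often needs only to decide whether anything has changed. The answer is a single bit, although the change may occur in any of $d$ directions. How many channel uses does that bit require?

Lee, Barnes and Özgür [1] showed that superposition on a Gaussian multiple-access channel (MAC) allows a $d$-dimensional mean to be estimated at the parametric rate in $d$ channel uses, exponentially faster than under a digital abstraction. They left open the regime $s<d$, and asked whether inference about distributions enjoys similar gains. Testing looks like the most favorable task in that regime. It is usually easier than estimation, and with private randomness a noisy channel can identify doubly exponentially many messages [2].

We show that the additive structure of the MAC removes much of this advantage. Throughout, the power constraint is on average, the per-node signal-to-noise ratio $P$ is at least one, and there is no feedback.

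First, we give hybrid digital-analog schemes for uniformity testing and Gaussian mean testing. For every fixed $1\le s<d$, they detect deviations that are polynomially small in $n$.

Second, we prove a converse for arbitrary encoders without shared randomness. It constructs a nonzero parameter whose channel output is nearly indistinguishable from that of the null. It matches our schemes up to factors polynomial in $d$ and $\log(nP)$, and, in the Gaussian model, one channel use. Thus uniformity testing is as hard as learning up to these factors. In the Gaussian model at fixed power, the exponent does not improve until $s$ exceeds $d/3$.

Third, we determine the separation with shared randomness up to absolute constants, when $P\le n$ and $n$ is at least a fixed power of $d$. One channel use then gives squared separation $O(d/n)$. Without shared randomness, and with $d,P$ fixed, even $d-1$ uses cannot give the rate $1/n$.

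### A. Related works

The channel model is that of [1], whose converse bounds the trace of the Fisher information. Our converse must also account for distant parameters with almost the same output law, which Fisher information does not detect.

The closest testing results concern separate digital links. Acharya, Canonne and Tyagi [3], and Szabó, Vuursteen and van Zanten [4], determined testing rates under per-node bit budgets and established the benefit of shared randomness; see also [5]. Random compression and the aggregation of local norm statistics, both used below, appear in that literature. Type-based detection over a MAC [6], [7] assigns a channel use to each symbol or quantization cell. To our knowledge, minimax testing rates with $s<d$ and unrestricted encoders have not been determined before.

Our code combines integer computation over a MAC [8], hybrid digital-analog transmission [9], and generic real combinations of integer streams [10]. The converse uses Fourier ideas from the concentration inequalities of Esseen and Halász [11], [12]. It also uses Bogolyubov's convolution argument and Bourgain's choice of a regular radius [13], and Ingster's second-moment method [14]. The versions we need are proved here.

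### B. Structure of paper

Section II formulates the problem. Section III states the achievability results, and Section IV compares them with digital transmission. Section V states the lower bounds. Sections VI and VII contain the proofs, and Section VIII lists what remains open.

## II. Problem Statement

Node $i$ observes $U_i$, where $U_1,\dots,U_n$ are i.i.d. from $p_\theta$ and $\theta\in\Theta\subseteq\mathbb R^d$. The receiver observes
$$Y=\sum_{i=1}^n f_i(U_i)+Z,\qquad Z\sim\mathcal N(0,I_s).$$
Each encoder may use private random coins. It must satisfy $\mathbb E_\theta\|f_i(U_i)\|^2\le sP$ for all $\theta$, where the expectation includes the coins.

**Definition 1.** A *testing scheme* consists of the encoders and a test based on $Y$. It has separation $\rho$ if
$$\Pr\nolimits_0(\text{reject})+\sup_{\theta\in\Theta:\ \|\theta\|\ge\rho}\Pr\nolimits_\theta(\text{accept})\le\tfrac12,$$
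where an empty supremum is zero. The infimum of achievable separations is $\rho_*$. It is denoted $\rho_{\rm sh}$ when the nodes and receiver also share randomness independent of the samples.

We consider two models.

In the **Gaussian location** model, $p_\theta=\mathcal N(\theta,I_d)$ and $\Theta=\mathbb R^d$.

In the **discrete** model, $p_0$ is uniform on $d+1$ symbols and $p_\theta=(1+\langle\theta,T\rangle)p_0$ ranges over all distributions on them. The coordinates of $T$ form an orthonormal basis of the mean-zero functions in $L^2(p_0)$. Thus $\|T\|^2=d$ and $\|\theta\|^2=\chi^2(p_\theta\|p_0)\le d$.

Throughout, $1\le s<d$, $P\ge1$ and $n\ge C_0d$, where $C_0$ is a sufficiently large absolute constant. Other absolute constants are denoted $c,C$ and may change between occurrences. Put
$$\Gamma=nP,\qquad \Lambda=C_0\,d\log(2d\Gamma),$$
and write $A\preceq B$ for $A\le\Lambda^CB$. No exponent of $\Lambda$ depends on $C_0$, so we may always use
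$$(\Lambda^C\Gamma)^d\le e^\Lambda.\tag{1}$$

Our rates are expressed through
$$M_s(r)=\big(\Gamma^s r^{-2(d-s)}\big)^{1/\max\{d,\,2(d-s)\}},\qquad m_s(r)=\min\big\{n,\max\{r^{-2},M_s(r)\}\big\},$$
which we also define for $s=0$. Here $m_s(r)$ is an effective sample size, and $r$ is the radius within which the likelihood is effectively linear in $\theta$. That radius is $1$ in the discrete model and $n^{-1/4}$ in the Gaussian model.

## III. Results for Achievability

**Theorem 1.** Without shared randomness:

(a) In the discrete model, $\rho_*^2\preceq1/m_s(1)$. There is also an estimator with $\|\hat\theta-\theta\|^2\preceq1/m_s(1)$ with probability at least $0.99$, for every $\theta$.

(b) In the Gaussian model, $\rho_*^2\preceq1/m_{s-1}(n^{-1/4})$. A single channel use gives $\rho_*^2\le C\sqrt{d/n}$.

In the Gaussian scheme, one channel use detects large values of $\|\theta\|$. The remaining uses then need to resolve only a small neighborhood of the origin.

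**Theorem 2.** In both models, if $n\ge Cd^4$, then $\rho_{\rm sh}^2\le Cd/(n\sqrt s)$.

The proofs are in Section VI.

## IV. Comparison to Digital Lower Bounds

Suppose the nodes receive fixed integer bit budgets whose total is at most the sum capacity $\frac s2\log_2(1+\Gamma)$. At most that many samples affect the decision. A two-point comparison therefore gives $\rho^2\succeq1$, so the separation cannot decay polynomially in $n$ at fixed $d,P$.

A common linear encoder also fails in the Gaussian model when $s<d$, because shifts in its kernel are invisible. Theorem 1 avoids both limitations. Table I includes the matching converses of the next section.

**Table I.** The exponent $x$ in $\rho^2=n^{-x+o(1)}$, for fixed $P$, $d\to\infty$, $d=n^{o(1)}$ and $s/d\to\alpha$.

| | $\alpha\le\frac13$ | $\frac13\le\alpha\le\frac12$ | $\frac12\le\alpha\le1$ |
|---|---|---|---|
| Digital, fixed budgets | $0$ | $0$ | $0$ |
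| Discrete, private coins | $\frac{\alpha}{2(1-\alpha)}$ | $\frac{\alpha}{2(1-\alpha)}$ | $\alpha$ |
| Gaussian, private coins | $\frac12$ | $\frac{1+\alpha}{4(1-\alpha)}$ | $\frac{1+\alpha}2$ |
| Either model, shared coins | $1$ | $1$ | $1$ |

## V. Results for Lower Bounds

### A. Main lower bound

The main converse applies to any bounded linear perturbation of any null distribution. Private coins are included by treating them as part of the sample.

**Theorem 3.** Let $p_0$ be a probability measure, and let $T$ be an $\mathbb R^d$-valued function with $\mathbb E_0T=0$ and $\|T\|\le\Lambda$. Suppose
$$\sum_i\mathbb E_0\|f_i(U_i)\|^2\le s\Gamma.\tag{2}$$
For every $r\in[\Gamma^{-1/2},1]$, there is $\theta$ with
$$\|\theta\|\le\Lambda^{-7}r,\qquad \|\theta\|^2\succeq\min\{r^2,1/M_s(r)\},$$
such that the output laws under $p_0$ and $(1+\langle\theta,T\rangle)p_0$ are within $0.01$ in total variation.

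### B. Bounds for specific models

**Corollary 1.** In the discrete model,
$$1/m_s(1)\preceq\rho_*^2\preceq1/m_s(1).$$
In the Gaussian model,
$$1/m_s(n^{-1/4})\preceq\rho_*^2\preceq1/m_{s-1}(n^{-1/4}).$$

Substitution gives the private-coin rows of Table I. For fixed $d,s,P$, the discrete exponent is exactly $s/\max\{d,2(d-s)\}$.

In two regimes we can remove all factors of $\Lambda$.

**Theorem 4.**

(a) Fix $P\ge1$ and $\eta\in(0,1/3)$. In the Gaussian model, if $s\le(1/3-\eta)d$ and $n\ge(2d)^{C(\eta,P)}$, then
$$c\sqrt{\eta d/n}\le\rho_*^2\le C\sqrt{d/n}.$$

(b) In both models, if $1\le P\le n$ and $n\ge(2d)^C$, then
$$\frac{cd}{n\sqrt s}\le\rho_{\rm sh}^2\le\frac{Cd}{n\sqrt s}.$$

## VI. Proofs of Achievability

### A. Schemes with private randomness

**Lemma 1.** Let $q(U)\in\{0,1\}^d$ have mean $\mu_\theta$. Suppose $0<r\le1$ and
$$r^{-2}\le m\le\min\{n,\Lambda^{-C}M_s(r)\}$$
for a sufficiently large $C$. There is a scheme with an estimator $\hat\mu$ such that, whenever $\|\mu_\theta-\mu_0\|\le\Lambda r$,
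$$\Pr\nolimits_\theta\big(\|\hat\mu-\mu_\theta\|\le3\Lambda/\sqrt m\big)\ge0.99.$$

*Proof.* Set $b=\min\{s,d-s\}$ and $D=d-b\ge s$. We send $D$ coordinates digitally and $b$ in analog form. Let
$$\mathcal B=[-6\Lambda r\sqrt m,\,6\Lambda r\sqrt m]^b\times[-2\Lambda,2\Lambda]^{s-b}.$$
Draw an $s\times D$ matrix $A$ with independent entries uniform on $[-v,v]$, where $v=\sqrt{\Gamma/m}/(2d)$. For nonzero $z\in\mathbb Z^D$,
$$\Pr(Az\in\mathcal B)\le\operatorname{vol}(\mathcal B)\,(2v\|z\|_\infty)^{-s}.$$
At most $2D(3j)^{D-1}$ integer vectors have $\|z\|_\infty=j$. The sum of these probabilities over $0<\|z\|_\infty\le4\Lambda mr$ is therefore at most
$$\Lambda^{Cd}(r\sqrt m)^b(mr)^{D-s}(m/\Gamma)^{s/2}
=\Lambda^{Cd}\big(m/M_s(r)\big)^{\max\{d,2(d-s)\}/2}<1.$$
Fix $A$ for which none of these events occurs.

For $z=(z',z'')\in\mathbb R^D\times\mathbb R^b$, put $Gz=Az'+m^{-1/2}(z'',0)$. Each node independently sends $Gq(U_i)$ with probability $m/n$, and otherwise sends zero. Every transmitted coordinate has magnitude at most $\sqrt{\Gamma/m}$, so the power constraint holds.

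We have $Y=GS+Z$, where $S\in\mathbb Z^d$ has mean $m\mu_\theta$ and coordinate variances at most $m$. With probability at least $0.99$, both $\|S-m\mu_\theta\|\le\Lambda\sqrt m$ and $\|Z\|\le\Lambda$. On this event, $k=S$ satisfies
$$k\in\mathbb Z^d,\qquad\|k-m\mu_0\|\le2\Lambda mr,\qquad\|Y-Gk\|\le\Lambda.$$
The receiver chooses any such $k$ and outputs $k/m$, or outputs $\mu_0$ if none exists.

The difference $z=k-S$ satisfies $\|z\|\le4\Lambda mr$ and $\|Gz\|\le2\Lambda$. Hence $Az'\in\mathcal B$, which forces $z'=0$. It follows that $\|z''\|\le2\Lambda\sqrt m$, proving the claim. ∎

*Proof of Theorem 1.* For (a), let $q$ be the indicators of the first $d$ symbols. Then $\theta$ is a $(d+1)$-Lipschitz affine function of $\mu_\theta$. Apply Lemma 1 with $r=1$ and $m=\min\{n,\Lambda^{-C}M_s(1)\}$, and reject when $\|\hat\mu-\mu_0\|>3\Lambda/\sqrt m$. If this $m$ is below one, the claims follow from $\|\theta\|^2\le d$.

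For (b), use one channel use to send $w(U_i)=e^{-\|U_i\|^2/d}$. The Gaussian Poincaré inequality gives $\operatorname{Var}_\theta w\le1/d$, and
$$\mathbb E_\theta w=(1+2/d)^{-d/2}e^{-\|\theta\|^2/(d+2)}.$$
The output has variance at most $n/d+1$, and its mean falls below the null mean by at least $cn\min\{1,\|\theta\|^2/d\}$. By Chebyshev's inequality, a threshold test detects $\|\theta\|^2\ge C\sqrt{d/n}$ with each error at most $0.1$.

Set $r=n^{-1/4}$. This test covers all $\|\theta\|\ge\Lambda r$. For smaller $\theta$, the features $q_j(U)=\mathbf 1\{U_j>0\}$ satisfy
$$c\|\theta\|/\Lambda\le\|\mu_\theta-\mu_0\|\le\|\theta\|.$$
Apply Lemma 1 on the other $s-1$ uses with $m=\min\{n,\Lambda^{-C}M_{s-1}(r)\}$, and reject if either test rejects. If $s=1$ or $m<r^{-2}$, the first test alone gives the bound. ∎

### B. Schemes with shared randomness

*Proof of Theorem 2.* Let $\tau(U)$ be the coordinatewise sign vector in the Gaussian model, and $T(U)$ in the discrete model. Writing $\mu=\mathbb E_\theta\tau$, we have in both cases
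$$\|\tau\|=\sqrt d,\qquad\|\mu\|\ge c\min\{1,\|\theta\|\},\qquad\|\mathbb E_\theta\tau\tau^{\mathsf T}-I\|\le\sqrt d\,\|\mu\|.$$
Let $\Pi$ have $s$ uniformly random orthonormal rows. Node $i$ sends $\Pi\tau(U_i)/\sqrt d$. With probability at least $0.9$,
$$x:=n\|\Pi\mu\|^2\ge cn(s/d)\|\mu\|^2.$$
Condition on such a $\Pi$. Since $n\ge Cd^4$, the second-moment matrix $\Sigma$ of $\Pi\tau$ satisfies $\|\Sigma-I\|\le\sqrt x/d$.

Put $Q=\|\sum_i\Pi\tau(U_i)\|^2/n$. Expanding the square gives
$$\mathbb EQ=\operatorname{tr}\Sigma+(1-1/n)x,\qquad
\operatorname{Var}Q\le C\big(s\|\Sigma\|^2+x\|\Sigma\|+d^2/n\big)\le C(s+x^{3/2}).$$
Under the null, $\sqrt Q\le\sqrt s+C$ with probability at least $0.95$. If $x$ is a sufficiently large multiple of $\sqrt s$, then $Q\ge s+x/2$ with that probability. Finally, $\sqrt{d/n}\,\|Y\|$ is within one of $\sqrt Q$ with probability at least $0.99$. Thresholding it proves the theorem. ∎

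## VII. Proofs of Lower Bounds

### A. Preliminaries

Assume the hypotheses of Theorem 3. Let $U,U'$ be independent with law $p_0$, and put $X_i=f_i(U)-f_i(U')$. Let $\nu$ be the sum of the laws of the $X_i$. It has mass $n$, and $\int\|x\|^2d\nu\le2s\Gamma$.

For $\xi\in\mathbb R^s$, define
$$N(\xi)^2=\|\xi\|^2+\int|e^{\mathrm i\xi\cdot x}-1|^2d\nu(x),\qquad
a(\xi)=\sum_i\mathbb E\big[T(U)\sin(\xi\cdot X_i)\big],$$
and let $\Xi_t=\{\xi:N(\xi)\le t\}$. Frequencies with large $N$ are suppressed in the output. At the others, a perturbation $\theta$ rotates the phase by approximately $\langle a(\xi),\theta\rangle$.

Both functions are continuous, $a$ is odd, and $N$ is even and subadditive. Also,
$$\|\xi\|\le N(\xi)\le\sqrt{3s\Gamma}\,\|\xi\|.\tag{3}$$
The inequality $|\sin(u+v)-\sin u-\sin v|\le|e^{\mathrm iu}-1||e^{\mathrm iv}-1|$, followed by Cauchy–Schwarz and induction, gives
$$\|a(\xi+\zeta)-a(\xi)-a(\zeta)\|\le\Lambda N(\xi)N(\zeta),\qquad
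\Big\|a\Big(\sum_j\xi_j\Big)-\sum_ja(\xi_j)\Big\|\le\frac\Lambda2\Big(\sum_jN(\xi_j)\Big)^2.\tag{4}$$

**Definition 2.** A vector $\theta$ is an *alias* if $\|\theta\|\le\Lambda^{-7}$ and
$$\operatorname{dist}\big(\langle a(\xi),\theta\rangle,2\pi\mathbb Z\big)\le\Lambda^{-5}\quad\text{for all }\xi\in\Xi_\Lambda.$$

The next lemma shows that aliases are undetectable. Its additional perturbation $g$ is needed only for Theorem 4.

**Lemma 2.** Let $1+g$ be a probability density with respect to $p_0$, with $\|g\|_2\le\min\{1,\Lambda/\sqrt n\}$. Suppose $1+g\ge3/4$ outside a set of $p_0$-probability at most $1/n$ on which $T=0$. If $\theta$ is an alias, the output laws under $1+g$ and $1+g+\langle\theta,T\rangle$ are within $0.01$ in total variation.

*Proof.* Set $J=\lfloor\Lambda^5/2\rfloor$ and $\ell=\lceil6\Lambda^2\rceil$. For integers $|j|\le J$, the function $1+g+j\langle\theta,T\rangle$ is a density, and is at least $1/2$ outside the exceptional set. Let $\pi_j$ be the corresponding output density. Its characteristic function is
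$$\hat\pi_j(\xi)=e^{-\|\xi\|^2/2}\prod_iF_i(j),\qquad
F_i(z)=\mathbb E\big[(1+g+z\langle\theta,T\rangle)e^{\mathrm i\xi\cdot f_i}\big].$$
We show that $\hat\pi_j(\xi)$ is very close to a polynomial of degree $\ell$ in $j$. Write
$$\phi_i=\mathbb Ee^{\mathrm i\xi\cdot f_i},\qquad \beta_i=\mathbb E|e^{\mathrm i\xi\cdot X_i}-1|^2=2(1-|\phi_i|^2).$$

*Case 1: $N(\xi)>\Lambda$.* The lower bound on the density gives $2(1-|F_i(j)|^2)\ge(\beta_i-8/n)/4$. Hence
$$|\hat\pi_j(\xi)|\le2e^{-\Lambda^2/16}e^{-\|\xi\|^2/4}.\tag{5}$$

*Case 2: $N(\xi)\le\Lambda$.* For any mean-zero $h$, we have $|\mathbb E[he^{\mathrm i\xi\cdot f_i}]|\le\|h\|_2\sqrt{\beta_i}$. If $a_i$ denotes the $i$th summand of $a(\xi)$, then
$$\bar\phi_i\,\mathbb E[Te^{\mathrm i\xi\cdot f_i}]=\mathrm ia_i+\mathbb E\big[T(U)(\cos(\xi\cdot X_i)-1)\big].$$
The last term has norm at most $\Lambda\beta_i/2$. For complex $|z|\le\Lambda^5$ we have $|z|\|\theta\|\Lambda\le1/4$, so expanding the square yields
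$$|F_i(z)|^2\le1+2\operatorname{Re}\big(\mathrm iz\langle a_i,\theta\rangle\big)+2\|g\|_2\sqrt{\beta_i}+3\beta_i.$$
Choose an integer $k$ with $|\langle a(\xi),\theta\rangle-2\pi k|\le\Lambda^{-5}$. On the same disk, the entire function $\Psi(z)=e^{-2\pi\mathrm ikz}\prod_iF_i(z)$ satisfies
$$|\Psi(z)|\le\exp\big(1+\|g\|_2\sqrt n\,\Lambda+\tfrac32\Lambda^2\big)\le e^{3\Lambda^2}.$$
By Cauchy's estimates, its degree-$\ell$ Taylor polynomial has error at most $2^{-\ell}e^{3\Lambda^2}\le e^{-\Lambda^2}$ on $|z|\le J$. The factor $e^{-2\pi\mathrm ikz}$ equals one at integers, so this polynomial approximates $\prod_iF_i(j)$.

We now pass to total variation. For a real polynomial $q$ of degree at most $\ell$, Markov's polynomial inequality gives $\max|q'|\le(\ell^2/J)\max|q|$ on $[-J,J]$. Since $J\ge\ell^2$, the maximum of $|q|$ is at most twice its maximum over integers. Thus
$$|q(1)-q(0)|\le\frac{2\ell^2}J\max_{j\in\mathbb Z,\,|j|\le J}|q(j)|.$$
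By Hahn–Banach, there are real $c_j$ with $\sum|c_j|\le2\ell^2/J\le C/\Lambda$ such that $q(1)-q(0)=\sum c_jq(j)$ for all such $q$. The identity extends to complex polynomials.

Put $\sigma=\pi_1-\pi_0-\sum c_j\pi_j$. The two cases give $|\hat\sigma(\xi)|\le6e^{-\Lambda^2/16}e^{-\|\xi\|^2/4}$, so Fourier inversion gives $\|\sigma\|_\infty\le6e^{-\Lambda^2/16}$.

Each input density has $L^2(p_0)$ norm at most $3$. By (2), $\mathbb E\|Y\|\le4\Gamma\sqrt s$ under every $\pi_j$. The ball of radius $4\Lambda\Gamma\sqrt s$ therefore has $\pi_j$-mass at least $1-1/\Lambda$, and it has volume at most $e^\Lambda$ by (1). Consequently
$$\|\pi_1-\pi_0\|_1\le\sum|c_j|+6e^{\Lambda-\Lambda^2/16}+3/\Lambda\le0.01.\qquad∎$$

### B. Constructing aliases

Fix $R=\Lambda^{10}$. Write $\Pi_H$ for orthogonal projection onto a subspace $H$.

**Lemma 3.** Let $H\subseteq\mathbb R^d$ have dimension $D\ge1$, and let $0<u\le\Lambda^{-22}$. Suppose $\Pi_Ha(\Xi_R)$ is covered by $K\le e^\Lambda$ sets of diameter at most $1/(2u)$. Then $H$ contains an alias with
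$$uK^{-1/D}/16\le\|\theta\|\le u.$$

*Proof.* Consider $\Xi_{j\Lambda}$ for $1\le j\le\lceil\Lambda^7\rceil+1$. By (1) and (3), the ratio of the largest volume to the smallest is at most $e^\Lambda$. Some $t\le2\Lambda^8$ therefore satisfies
$$\operatorname{vol}(\Xi_{t+\Lambda})\le(1+2\Lambda^{-6})\operatorname{vol}(\Xi_t).$$
Let $\zeta$ be uniform on $\Xi_t$, and put $\psi(\theta)=\mathbb Ee^{\mathrm i\langle a(\zeta),\theta\rangle}$. For $\xi\in\Xi_\Lambda$, the laws of $\zeta+\xi$ and $\zeta$ are within $2\Lambda^{-6}$ in total variation. By (4),
$$|e^{\mathrm i\langle a(\xi),\theta\rangle}-1|\,|\psi(\theta)|\le4\Lambda^{-6}+\Lambda^2t\|\theta\|.$$
Every $\theta$ with $\|\theta\|\le u$ and $|\psi(\theta)|\ge1/2$ is thus an alias.

Draw $\theta$ as the difference of two independent uniform points in the ball of radius $u/2$ in $H$. Its characteristic function is nonnegative, and is at least $1/2$ at vectors whose projection onto $H$ has norm at most $1/u$.

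Let $\ell=\lceil\Lambda\rceil$, and let $A,A'$ be independent sums of $\ell$ independent copies of $a(\zeta)$. Since $\ell t\le R$, (4) puts each sum within $\Lambda R^2/2$ of $a(\Xi_R)$. Assign each sum to a covering set through such a nearby point. The assignments agree with probability at least $1/K$, and then $\|\Pi_H(A-A')\|\le1/u$. Hence
$$\mathbb E|\psi(\theta)|^{2\ell}=\mathbb Ee^{\mathrm i\langle A-A',\theta\rangle}\ge\frac1{2K}.$$
As $4^{-\ell}\le1/(4K)$, we obtain $\Pr(|\psi(\theta)|\ge1/2)\ge1/(4K)$. On the other hand, $\Pr(\|\theta\|<uK^{-1/D}/16)\le1/(8K)$. ∎

To bound $K$ we need two volume estimates. The first is of Kolmogorov–Rogozin type.

**Lemma 4.** Let $\nu_0$ be a restriction of $\nu$, and define $N_0$ as $N$ with $\nu_0$ in place of $\nu$. Put
$$Q=I_s+\int\frac{xx^{\mathsf T}}{(1+\|x\|)^2}\,d\nu_0(x).$$
Then $\operatorname{vol}\{N_0\le R+2\}\le\Lambda^{Cs}(\det Q)^{-1/2}$.

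*Proof.* Set $t=R+2$, let $v$ be the volume in question, and let $\xi$ be uniform on that set. Form $\nu_1$ by adding to $\nu_0$ an atom of mass $t^2$ at each $e_j/t$, where the $e_j$ are the coordinate vectors. With $y=x/(1+\|x\|)$,
$$\int|e^{\mathrm i\xi\cdot x}-1|^2d\nu_1\le t^2,\qquad\det\int yy^{\mathsf T}d\nu_1\ge4^{-s}\det Q.\tag{6}$$

Let $\gamma=1-1/\Lambda$. The integral of $|e^{\mathrm iu}-1|^{-\gamma}$ over one period is at most $C\Lambda$. Fix linearly independent $x_1,\dots,x_s$. The change of variables $u_j=\xi\cdot x_j$, together with $\|\xi\|\le t$, gives
$$\mathbb E_\xi\prod_j|e^{\mathrm i\xi\cdot x_j}-1|^{-\gamma}\le\frac{(Ct\Lambda)^s}{v\,|\det(y_1,\dots,y_s)|}.$$
By Jensen's inequality,
$$v^2\det(y_1,\dots,y_s)^2\le(Ct\Lambda)^{2s}\Big(\mathbb E_\xi\prod_j|e^{\mathrm i\xi\cdot x_j}-1|^2\Big)^\gamma.$$
This also holds for linearly dependent vectors.

Integrate against $\nu_1^{\otimes s}$. By Cauchy–Binet and (6), the left side becomes at least $v^2s!\,4^{-s}\det Q$. By Hölder's inequality, (6) and (1), the right side becomes at most
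$$(Ct\Lambda)^{2s}t^{2s}(n+st^2)^{s/\Lambda}\le\Lambda^{Cs}.\qquad∎$$

The second estimate says that strong sensitivity in more than $s$ directions forces the surviving frequencies to be sparse. Let $\mathcal A$ be the convex hull of $a(\Xi_{2R+2})$. John's theorem, applied in the span of this symmetric set, gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal A\subseteq\sqrt d\,\mathcal E$. Denote its semiaxes by $h_1\ge\dots\ge h_d\ge0$, and let $V_j$ be the span of the first $j$ axes. Then
$$|\langle a(\xi),\theta\rangle|\le\sqrt d\,h_D\|\theta\|\qquad(\xi\in\Xi_\Lambda,\ \theta\perp V_{D-1}).\tag{7}$$

**Lemma 5.** For $s<D\le d$,
$$\operatorname{vol}(\Xi_{R+1})\,h_D^{D-s}\le\Lambda^{CD},\qquad h_D^{D-s}\le\Lambda^{CD}\Gamma^{s/2}.$$

*Proof.* The second bound follows from the first and (3). Put $t=R+1$ and $k=h_D/(8\Lambda t^2D^2)$. If $k<1$, the first bound follows from $\operatorname{vol}(\Xi_t)\le(2t)^s$.

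Otherwise, write $\Pi=\Pi_{V_D}$. Choose $\xi_1,\dots,\xi_D\in\Xi_{2t}$ maximizing the absolute determinant of the vectors $\Pi a(\xi_j)$ in $V_D$. Let $\|\cdot\|_*$ be the largest absolute coordinate in this basis. By Cramer's rule, $\|\Pi a(\xi)\|_*\le1$ on $\Xi_{2t}$. Since $\Pi\mathcal A$ contains the ball of radius $h_D$, we also have $\|w\|_*\le\|w\|/h_D$.

For $z\in\mathbb Z^D$ with $2\le\|z\|_\infty\le k$, (4) gives
$$\Big\|\Pi a\Big(\sum_jz_j\xi_j\Big)\Big\|_*\ge\|z\|_\infty-\frac{2\Lambda t^2D^2\|z\|_\infty^2}{h_D}\ge\tfrac34\|z\|_\infty>1.$$
Thus $\sum z_j\xi_j\notin\Xi_{2t}$. The translates $\Xi_t+\sum z_j\xi_j$, for $z\in(2\mathbb Z)^D\cap[0,k]^D$, are therefore disjoint. There are at least $(k/2)^D$ of them, and all lie in the ball of radius $3tDk$. Comparing volumes proves the claim. ∎

### C. Proof of main lower bound

*Proof of Theorem 3.* By Lemma 2 with $g=0$, it suffices to find an alias of the stated size.

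*Case 1: $s\ge d/2$.* Put $W=r\sqrt\Gamma\ge1$, and let $\nu_0$ be the restriction of $\nu$ to $\|x\|\le W$. The discarded mass is at most $2s/r^2$. With $Q$ from Lemma 4, let
$$E=\{\zeta:\zeta^{\mathsf T}Q\zeta\le W^{-2}\}.$$
On $E$, we have $N_0(\zeta)^2\le(1+W)^2\zeta^{\mathsf T}Q\zeta\le4$.

Take a maximal disjoint family of translates of $E$ centered in $\Xi_R$. They lie in $\{N_0\le R+2\}$, so Lemma 4 bounds their number by
$$K\le\Lambda^{Cs}W^s\le e^\Lambda.$$
The corresponding translates of $2E$ cover $\Xi_R$.

If $\xi,\xi'\in\Xi_R$ lie in the same translate, their difference $\zeta$ belongs to $4E$ and has $N(\zeta)\le2R$. Applying Cauchy–Schwarz separately to $\nu_0$ and $\nu-\nu_0$ gives
$$\|a(\zeta)\|\le\Lambda\Big[(\zeta^{\mathsf T}Q\zeta)^{1/2}\Big(\int(1+\|x\|)^2d\nu\Big)^{1/2}+\frac{\sqrt{2s}}rN(\zeta)\Big]\preceq\frac1r.$$
By (4), $\|a(\xi)-a(\xi')\|\preceq1/r$. Apply Lemma 3 with $H=\mathbb R^d$ and $u=\Lambda^{-C}r$. It gives an alias with $\|\theta\|\le\Lambda^{-7}r$ and
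$$\|\theta\|^2\succeq r^2(r^2\Gamma)^{-s/d}=1/M_s(r).$$

*Case 2: $s<d/2$.* Write $h=h_d$. By (7), the last axis contains an alias of norm $\Lambda^{-7}\min\{r,1/h\}$. This suffices if $h\le1/r$, so assume $h>1/r$.

The condition $\sum_i\mathbb E[X_i\langle T(U),\theta\rangle]=0$ consists of $s$ linear equations in $\theta$. Let $H$ be a $(d-s)$-dimensional subspace of solutions. The linear part of $\Pi_Ha$ vanishes, so $|\sin u-u|\le u^2$ gives
$$\|\Pi_Ha(\zeta)\|\le2s\Gamma\Lambda\|\zeta\|^2.\tag{8}$$

Take a maximal disjoint family of balls of radius $(3s\Gamma)^{-1/2}$ centered in $\Xi_R$. They lie in $\Xi_{R+1}$ by (3). Their number is at most $e^\Lambda$ by (1), and Lemma 5 also bounds it by
$$K\le\Lambda^{Cd}\Gamma^{s/2}h^{-(d-s)}.$$
The doubled balls cover $\Xi_R$. By (4) and (8), $\Pi_Ha$ varies by at most $\Lambda^C$ on each of their intersections with $\Xi_R$. Since $d-s\ge d/2$, Lemma 3 gives a second alias with
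$$rh\,\Gamma^{-s/(2(d-s))}\preceq\|\theta\|\le\Lambda^{-7}r.$$

The squared norm of the longer of the two aliases is at least the product of their norms. In that product $h$ cancels, leaving
$$\|\theta\|^2\succeq r\,\Gamma^{-s/(2(d-s))}=1/M_s(r).\qquad∎$$

### D. Specific problem instances

Write $L_\theta=dp_\theta/dp_0$. In the Gaussian model, take $T(U)=U\mathbf 1\{\|U\|\le\Lambda\}$. Then $\mathbb E_0T=0$, and both $\Pr_0(\|U\|>\Lambda)$ and $\mathbb E_0\|U-T\|^2$ are at most $n^{-10}$.

*Proof of Corollary 1.* The upper bounds are Theorem 1. In both models $1+\chi^2(p_\theta^n\|p_0^n)\le e^{n\|\theta\|^2}$, so $\rho_*^2\ge c/n$. For the discrete model, combine this with Theorem 3 at $r=1$.

For the Gaussian model, apply Theorem 3 at $r=n^{-1/4}$. The resulting $\theta$ satisfies
$$\chi^2\big(p_\theta\,\|\,(1+\langle\theta,T\rangle)p_0\big)\le2\|L_\theta-1-\langle\theta,T\rangle\|_2^2\le C(\|\theta\|^4+n^{-10}).$$
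Since $\|\theta\|\le\Lambda^{-7}n^{-1/4}$, the corresponding $n$-fold products are within $0.01$ in total variation. The outputs under $p_\theta$ and $p_0$ are therefore within $0.02$, which rules out the required test. ∎

*Proof of Theorem 4.* We begin with a calculation common to both parts. For a subspace $V$ and $\|\theta\|\le\Lambda^{-7}$, write $\theta=\theta_V+\theta_\perp$ and define
$$q_\theta=L_\theta-\langle\theta_\perp,T\rangle.$$
This is a density satisfying the pointwise condition of Lemma 2. Suppose that
$$\theta_\perp\text{ is an alias},\qquad\|q_\theta-1\|_2\le\min\{1,\Lambda/\sqrt n\}.\tag{9}$$
Then replacing $L_\theta$ by $q_\theta$ changes the output law by at most $0.01$.

In the discrete model, $\mathbb E_0q_\theta q_{\theta'}=1+\langle\theta_V,\theta'_V\rangle$. In the Gaussian model, it equals $e^{\langle\theta,\theta'\rangle}-\langle\theta_\perp,\theta'_\perp\rangle+O(n^{-2})$. For independent $\theta,\theta'$ from a prior, the mixture $\bar q$ of the product laws $(q_\theta p_0)^n$ therefore satisfies
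$$1+\chi^2(\bar q\|p_0^n)\le e^{C/n}\,\mathbb E\exp\big(n\langle\theta_V,\theta'_V\rangle+n\langle\theta,\theta'\rangle^2\big).\tag{10}$$
If (9) holds throughout the prior and (10) is at most $1.01$, every test has total error at least $0.9$.

*(a)* Take $D=\lceil(1-\eta)d\rceil$ and $V=V_{D-1}$. Then $d'=\dim V^\perp\ge\eta d$, and Lemma 5 gives $h_D\preceq\Gamma^{1/4-3\eta/4}$.

In an orthonormal basis of $V^\perp$, give $\theta$ independent uniform coordinates $\pm\rho/\sqrt{d'}$, where $\rho^4=cd'/n$. For $n\ge(2d)^{C(\eta,P)}$, (7) shows that every such $\theta$ is an alias. Also $\|q_\theta-1\|_2\le C(\rho^2+n^{-5})$, so (9) holds.

Here $\theta_V=0$, and $\langle\theta,\theta'\rangle$ is sub-Gaussian with variance proxy $\rho^4/d'$. Thus (10) is at most $e^{C/n}(1-2c)^{-1/2}\le1.01$ for small $c$. This proves the lower bound, and Theorem 1 gives the upper bound.

*(b)* Give $\theta$ independent uniform coordinates $\pm\rho/\sqrt d$, where $\rho^2=cd/(n\sqrt s)$. This prior does not depend on the shared randomness. By Markov's inequality, with probability at least $0.99$ over that randomness, (2) holds with $100\Gamma$ in place of $\Gamma$. Condition on such a realization and apply the lemmas with this replacement.

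If $5s>d$, take $V=\mathbb R^d$. Otherwise take $V=V_{5s-1}$. In the latter case, Lemma 5 and $P\le n$ give $h_{5s}\preceq n^{1/4}$. In both cases $\dim V\le5s$. For $n\ge(2d)^C$, condition (9) follows from (7), $\rho\le\sqrt{d/n}$ and $\|q_\theta-1\|_2\le3\rho$.

Set $\lambda=n\rho^2/d=c/\sqrt s$. Replacing the two independent sign vectors successively by standard Gaussian vectors can only increase the exponential moment of a bilinear form. Hence
$$\mathbb Ee^{n\langle\theta_V,\theta'_V\rangle}\le(1-\lambda^2)^{-\dim V/2}.$$
Moreover, $n\langle\theta,\theta'\rangle^2\le d^2/n$. So (10) is at most $1.01$ for small $c$. Averaging over the shared randomness leaves total error at least $0.99\cdot0.9>1/2$. Theorem 2 gives the matching upper bound. ∎

## VIII. Conclusions

With fewer channel uses than parameters, superposition still gives polynomially decaying separation at fixed dimension and power. Without shared randomness, the exponent is limited by perturbations that leave every surviving Fourier phase almost unchanged. Shared randomness prevents any fixed alternative from having this property with high probability, and restores the parametric rate.

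Several gaps remain. Outside the regimes of Theorem 4, our bounds lose factors polynomial in $d$ and $\log(nP)$, so they are informative only for large networks. The Gaussian bounds also differ by one channel use, which leaves the exact exponent at fixed $d$ open for $d/3<s<d$. Finally, the hybrid code relies on intermittent transmission under an average power constraint. The optimal rates under a peak constraint may be different.
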